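# Deconvolution with a gap in the support: identification and minimax rates for non-normal errors of unknown scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $Y=X+\sigma\varepsilon$, where the symmetric error $\varepsilon$ has a known law, the scale $\sigma$ is unknown, and the law of $X$ has a gap at an unknown place. For ordinary smooth errors, a gap identifies $\sigma$ if and only if $\varepsilon$ is self-decomposable. We then study the minimax risk for $\sigma$ when $\varepsilon$ is self-decomposable with a nondegenerate jump part, $\sigma$ lies in a compact interval, and the gap lies in a given bounded interval carrying at least half of the mass of $X$. The rate $n^{-1/2}$ is attainable if and only if the Lévy process generated by $\varepsilon$ has bounded variation. If the derivative of the characteristic exponent has a finite or infinite limit, one formula gives the logarithm of the risk to first order. For Cauchy, Student and logistic errors the rate is polynomial, with an explicit exponent. A minimum distance estimator attains these rates, and under the same conditions it yields the classical known-scale rate for Sobolev densities.

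*Key words:* deconvolution, identification, minimax rate, minimum distance estimator, self-decomposability

*2020 MSC:* Primary 62G05, secondary 62G20, 60E07

## 1. Introduction

The classical theory of deconvolution recovers the law of $X$ from a sample of $X+\sigma\varepsilon$ when the law of $\sigma\varepsilon$ is given (Carroll and Hall (1988); Fan (1991)). In applications the noise level $\sigma$ is seldom known, and it can be separated from $X$ only under some restriction on $X$.

One approach restricts the characteristic function of $X$. Matias (2002) and Butucea and Matias (2005) take this route for normal and stable errors. Their rates for $\sigma$ are logarithmic, and the density of $X$ is estimated more slowly than with known $\sigma$. Butucea, Matias, and Pouet (2008) treat an unknown stable index on a grid. Other authors leave the error law unspecified and use the asymmetry of $X$ (Delaigle and Hall (2016); Florens, Simar, and Van Keilegom (2020)) or a multivariate structure (Gassiat, Le Corff, and Lehéricy (2022)).

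Schwarz and Van Bellegem (2010) proposed a condition that is easier to interpret: $X$ avoids a set of positive Lebesgue measure. For normal errors they proved identification. They also proved that a minimum distance estimator is consistent when $X$ avoids an interval of given length in a given range, but gave no rate. They remarked that identification extends to other errors, such as stable ones, for which an analogue of the factorization of normal laws holds. Later rates for normal errors under support restrictions are again logarithmic (Kneip, Simar, and Van Keilegom (2015); Kotekal (2024); Kim and Sen (2026)).

This paper asks for which symmetric errors a gap identifies the scale, and how much information the gap carries. We first show that, among ordinary smooth errors in the sense of Section 2, the factorization property is necessary as well as sufficient. This property is Lévy's self-decomposability.

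We then consider self-decomposable errors whose jump part satisfies a nondegeneracy condition (J). It excludes the normal law and includes the Laplace, logistic, Student and non-normal stable laws. Suppose that $\sigma\in[\sigma_-,\sigma_+]$, and that $X$ has a gap of length $\eta$ somewhere in a given bounded interval carrying at least half of its mass. Write $e^{-\psi}$ for the characteristic function of $\varepsilon$. The minimax risk $r_n$ for $\sigma$ then decreases faster than every power of $\log n$, and it has order $n^{-1/2}$ exactly when $\int_1^\infty\psi(t)t^{-2}dt<\infty$. If $\psi'$ has a limit in $[0,\infty]$, then

$$\log\frac1{r_n}\sim\frac{\log n}{\pi}\arctan\sinh\Big(\frac{\pi\eta T_n}{2\log n}\Big),\qquad\text{where }\psi(\sigma_+T_n)=\tfrac12\log n. \tag{1}$$

For stable errors, the rate is therefore parametric when the index is below one, polynomial when it equals one, and between polynomial and logarithmic when it lies strictly between one and two. The estimator of Schwarz and Van Bellegem, taken over this parameter set with a Cauchy weight, attains these rates.

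Section 2 treats identification and Section 3 treats estimation. Three technical lemmas are proved in the appendix.

## 2. Identification

Consider the model

$$Y=X+\sigma\varepsilon, \tag{2}$$

where $\varepsilon$ is symmetric, nondegenerate and independent of $X$. Let $Q_\sigma$ be the law of $\sigma\varepsilon$ and $\varphi_\sigma$ its characteristic function. We write $\varphi^P$ for the characteristic function of a law $P$, $\mathcal Ff(t)=\int e^{itx}f(x)dx$ for the Fourier transform, and $|A|$ for Lebesgue measure. Let $\mathcal P_0$ be the set of laws $P$ such that $P(A)=0$ for some Borel set with $|A|>0$.

The error is *self-decomposable* if, for each $c\in(0,1)$, $Q_c$ is a convolution factor of $Q_1$. By Sato (1999, Corollary 15.11), this holds if and only if $\varphi_1=e^{-\psi}$ with

$$\psi(t)=bt^2+2\int_0^\infty(1-\cos tx)\frac{k(x)}x\,dx, \tag{3}$$

where $b\ge0$, the function $k\ge0$ is nonincreasing, and $\int_0^\infty\min(1,x^2)k(x)x^{-1}dx<\infty$. In that case, for $\sigma<\sigma'$,

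$$Q_{\sigma'}=Q_\sigma*K_{\sigma,\sigma'},$$

where $K_{\sigma,\sigma'}$ is symmetric and infinitely divisible, with Lévy density $\{k(|x|/\sigma')-k(|x|/\sigma)\}/|x|$.

We call the error *ordinary smooth* if $\varphi_1$ has no zeros and

$$(1+t^2)^{\beta/2}\varphi_1(t)=A+\mathcal Fu(t)\qquad\text{for some }\beta,A>0\text{ and }u\in L^1(\mathbb R).$$

**Theorem 2.1 (Identification).**

*(i) If $\varepsilon$ is self-decomposable, the model (2) is identifiable on $\mathcal P_0\times(0,\infty)$.*

*(ii) If $\varepsilon$ is ordinary smooth and not self-decomposable, it is not. More precisely, there are $c\in(0,1)$ and laws $P^1,P^2$, each with a density vanishing on some interval, such that $P^1*Q_c=P^2*Q_1$.*

Part (i) follows the argument of Schwarz and Van Bellegem, with the following lemma in place of the positivity of the normal density.

**Lemma 2.2.** *Let $K$ be a nondegenerate symmetric infinitely divisible law with absolutely continuous Lévy measure. Then $(P*K)(A)>0$ for every law $P$ and every Borel set with $|A|>0$.*

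*Proof.* The property of charging all such sets is preserved under convolution, so it suffices to find one factor of $K$ that has it. A normal factor will do. If there is none, choose a nonzero, bounded, integrable, even function $\nu\ge0$ below the Lévy density. The compound Poisson law with intensity $\nu$ is a factor of $K$ and dominates a positive multiple of each $\nu^{*2j}$. The continuous function $\nu*\nu$ is positive on some interval $(-\delta,\delta)$, so $\nu^{*2j}>0$ on $(-j\delta,j\delta)$. □

*Proof of Theorem 2.1.* (i) Let $P^1*Q_\sigma=P^2*Q_{\sigma'}$ with $\sigma<\sigma'$. Dividing the characteristic functions by $\varphi_\sigma$ gives $P^1=P^2*K_{\sigma,\sigma'}$, so $P^1\notin\mathcal P_0$ by Lemma 2.2. If $\sigma=\sigma'$, the same division gives $P^1=P^2$.

(ii) Choose $c\in(0,1)$ such that

$$m(t):=\frac{\varphi_1(t)}{\varphi_1(ct)}=\Big(c^2+\frac{1-c^2}{1+t^2}\Big)^{\beta/2}\frac{A+\mathcal Fu(t)}{A+\mathcal Fu(ct)}$$

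is not a characteristic function. By the Wiener–Lévy theorem, $m=\gamma+\mathcal F\kappa$ with $\gamma=c^\beta$ and $\kappa\in L^1$ real. We have $\int\kappa=1-\gamma>0$, and $\kappa<0$ on a set of positive measure. It suffices to find nonzero integrable functions $p_1,p_2\ge0$, each vanishing on an interval, with

$$p_1=\gamma p_2+\kappa*p_2. \tag{4}$$

They have the same integral, and after normalization they are the required densities.

Let $w$ be the weight of Lemma A.1. Using an approximate identity, choose a continuous, compactly supported $g\ge0$ such that $\kappa*g$ is negative somewhere. As $|\kappa*g|/w$ is bounded, the function

$$\lambda\mapsto\inf_x\frac{\kappa*(w+\lambda g)(x)}{w(x)}$$

is continuous. It is nonnegative at $0$ and tends to $-\infty$. Choose $\lambda>0$ at which it equals $-\gamma/2$, and put $q=w+\lambda g$ and $v=\kappa*q$. Then $w\le q\le Cw$ and $v\ge-\gamma w/2$.

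The continuous function $v$ takes negative values, and also positive ones because $\int v>0$. Hence there are $\delta\in(0,\gamma/2)$ and disjoint bounded intervals $J_1,J_2$ with $v<-\delta w$ on $J_1$ and $v>\delta w$ on $J_2$. By Lemma A.1 we may shorten them so that, with $J=J_1\cup J_2$,

$$|\kappa|*(q1_J)\le\delta w. \tag{5}$$

Let $\mathcal S$ be the set of Borel functions $p$ with $p=q$ off $J$, $p=0$ on $J_2$, and $0\le p\le q$ on $J_1$. It is complete for the metric $\sup|p-p'|/q$. For $p\in\mathcal S$, (5) gives $|\kappa*p-v|\le\delta w$, and so $0\le-\gamma^{-1}\kappa*p\le q$ on $J_1$. Replacing $p$ on $J_1$ by $-\gamma^{-1}\kappa*p$ thus maps $\mathcal S$ into itself. By (5), this map has Lipschitz constant at most $\delta/\gamma<1$.

Let $p_2$ be its fixed point and define $p_1$ by (4). Then $p_2=0$ on $J_2$ and $p_1=0$ on $J_1$. On $J_2$ we have $p_1\ge v-\delta w>0$, and off $J$ we have $p_1\ge(\gamma-\gamma/2-\delta)w>0$. □

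**Remark 2.3.** Part (ii) applies to very simple errors. The equal mixture of the Laplace laws with scales $1$ and $10$ has

$$\varphi_1(t)=\frac{1+d^2t^2}{(1+t^2)(1+100t^2)},\qquad d^2=50.5.$$

Formula (3) holds with $b=0$ and $k(x)=e^{-x}+e^{-x/10}-e^{-x/d}>0$, but $k'(5)>0$. This error is unimodal and infinitely divisible and has a positive density, yet a gap does not identify its scale.

Ordinary smoothness cannot be dropped from (ii). A mixture of two different centred normal laws is not infinitely divisible. For this error, however, $m$ decays exponentially for every $c$. The relation $P^1*Q_c=P^2*Q_1$ then forces $P^1$ to have a real analytic density, so the model is identifiable.

## 3. Estimation

From now on $\varepsilon$ is self-decomposable, and the function $k$ in (3) satisfies the following condition.

**(J)** For every $B>0$ there is $c>0$ such that $k(x)-k(y)\ge c(y-x)$ for $0<x<y\le B$.

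A normal component $b>0$ is allowed. Condition (J) holds whenever $k$ is positive and convex. Examples are the stable laws of index $\alpha<2$, where $k(x)$ is proportional to $x^{-\alpha}$, the Laplace law, where $k(x)=e^{-x}$, and the logistic law, where $k(x)=1/(e^x-1)$. For Student laws, $k$ is a mixture of decreasing exponentials (Grosswald (1976); Bondesson (1992)).

### 3.1. Minimum distance estimation

Fix $0<\eta<2R$ and $0<\sigma_-<\sigma_+$, and put $\ell=\eta/2$. Let $\mathcal P_R^\eta$ be the set of laws that vanish on some open interval of length $\eta$ in $[-R,R]$, and let

$$\Theta=\{P\in\mathcal P_R^\eta: P([-R,R])\ge1/2\}\times[\sigma_-,\sigma_+].$$

Some condition on the mass is needed for uniform results, since a gap far from the bulk of $X$ has almost no effect on the sample. For i.i.d. observations $Y_1,\dots,Y_n$, define

$$\mathcal R_n(\check\sigma)=\sup_{(P^X,\sigma)\in\Theta}\mathbf E|\check\sigma-\sigma|,\qquad r_n=\inf_{\check\sigma}\mathcal R_n(\check\sigma),$$

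where the infimum is over all estimators. The positive constants $c,C$ may change from line to line. They depend neither on $n$ nor on the point of $\Theta$, and bounds involving $n$ are asserted for large $n$.

Let $h(t)=1/\{\pi(1+t^2)\}$ and

$$\rho(P,P')=\int|\varphi^P(t)-\varphi^{P'}(t)|\,h(t)\,dt.$$

Write $P_n^Y$ for the empirical law. The next definition is that of Schwarz and Van Bellegem, for the weight $h$ and the set $\Theta$.

**Definition 3.1.** *A minimum distance estimator is an estimator $(\widehat P_n,\widehat\sigma_n)$ with values in $\Theta$ that minimizes $\rho(P*Q_\sigma,P_n^Y)$ over $\Theta$ up to an error $n^{-1/2}$.*

Put $\rho_n=\rho(P_n^Y,P^Y)$. The triangle inequality and the variance bound for the empirical characteristic function give

$$\rho(\widehat P_n*Q_{\widehat\sigma_n},P^Y)\le2\rho_n+n^{-1/2},\qquad\mathbf E\rho_n\le n^{-1/2}. \tag{6}$$

### 3.2. Minimax rates

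**Theorem 3.2 (Parametric rate).** *Under (J),*

$$cn^{-1/2}\le r_n\le\mathcal R_n(\widehat\sigma_n)\le\exp(-c\sqrt{\log n}).$$

*If*

$$\int_1^\infty\frac{\psi(t)}{t^2}\,dt<\infty, \tag{7}$$

*then $\mathcal R_n(\widehat\sigma_n)\le Cn^{-1/2}$. If (7) fails, then $\sqrt n\,r_n\to\infty$.*

The integral $\int_1^\infty(1-\cos tx)t^{-2}dt$ is bounded and has exact order $x$ as $x\downarrow0$. Hence (7) is equivalent to $b=0$ and $\int_0^1k<\infty$. This is the condition for the Lévy process generated by $\varepsilon$ to have paths of bounded variation (Sato (1999), Theorem 21.9).

By Lemma A.2, the equation for $T_n$ in (1) has a unique positive solution. Let $\Lambda_n$ denote the right-hand side of the equivalence in (1).

**Theorem 3.3 (Exact exponent).** *Assume (J), and suppose that $\psi'(t)\to a\in[0,\infty]$ as $t\to\infty$. Then both $r_n$ and $\mathcal R_n(\widehat\sigma_n)$ are of the form $\exp\{-(1+o(1))\Lambda_n\}$.*

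Since $\psi(t)/t\to a$, we have

$$\Lambda_n\sim\begin{cases}\frac12\log n,&a=0,\\[2pt] \frac1\pi\arctan\sinh\big(\frac{\pi\eta}{4a\sigma_+}\big)\log n,&0<a<\infty,\\[2pt] \ell T_n,&a=\infty.\end{cases} \tag{8}$$

The two theorems give the following rates, where stable laws are normalized by $\psi(t)=|t|^\alpha$.

| Error | Minimax risk $r_n$ |
|---|---|
| Laplace; stable with $\alpha<1$ | of exact order $n^{-1/2}$ |
| Cauchy ($a=1$); Student $t_\nu$ ($a=\sqrt\nu$); logistic ($a=\pi$) | $n^{-\frac1\pi\arctan\sinh(\pi\eta/(4a\sigma_+))+o(1)}$ |
| Stable with $1<\alpha<2$ | $\exp\{-(1+o(1))\frac{\eta}{2\sigma_+}(\frac12\log n)^{1/\alpha}\}$ |

For Cauchy errors, the exponent is about $0.37$ when $\eta=2\sigma_+$ and about $0.47$ when $\eta=4\sigma_+$.

### 3.3. Upper bounds

Lowering the scale by $\Delta$ while keeping $P^Y$ fixed puts mass of order at least $\Delta$ into every interval. We detect this mass with a function concentrated on the gap.

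Call a continuous, integrable $f\ge0$ a *test function of size $\xi$* if

$$\int_{-\ell}^{\ell}f\ge1,\qquad f(x)\le\xi\ \text{ for }|x|\ge\ell,\qquad|\mathcal Ff|\le\xi\sqrt n\,h\,\varphi_{\sigma_+}.$$

Let $\xi_n$ be the infimum of the possible sizes.

**Lemma 3.4.** *Fix $R',c'>0$. If $P\in\mathcal P_R^\eta$, $P'([-R',R'])\ge c'$ and $\sigma_-\le\sigma<\sigma'\le\sigma_+$, then*

$$\sigma'-\sigma\le C\xi_n\{1+\sqrt n\,\rho(P*Q_\sigma,P'*Q_{\sigma'})\}.$$

*Proof.* Let $P$ vanish on $(x_0-\ell,x_0+\ell)\subset[-R,R]$. Put $K=K_{\sigma,\sigma'}$ and $f_0=f(\cdot-x_0)$, where $f$ is a test function of size $\xi$. Then $\int f_0\,dP\le\xi$. Lemma A.2(ii), with $B=R+R'$, gives $\int f_0\,d(P'*K)\ge c(\sigma'-\sigma)$. By Fourier inversion and $\varphi_\sigma\ge\varphi_{\sigma_+}$,

$$\Big|\int f_0\,d(P'*K-P)\Big|\le\frac1{2\pi}\int\frac{|\mathcal Ff|}{\varphi_\sigma}\,|\varphi^{P'}\varphi_{\sigma'}-\varphi^P\varphi_\sigma|\le\xi\sqrt n\,\rho(P*Q_\sigma,P'*Q_{\sigma'}).$$

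Combine the three bounds and take the infimum over $\xi$. □

Apply the lemma to the true and the estimated parameter, ordered by their scales. By (6),

$$|\widehat\sigma_n-\sigma|\le C\xi_n(1+\sqrt n\rho_n),\qquad\mathcal R_n(\widehat\sigma_n)\le C\xi_n. \tag{9}$$

The upper bounds in both theorems now follow from the next lemma.

**Lemma 3.5.** *We have $\xi_n\le\exp(-c\sqrt{\log n})$. Under (7), $\xi_n\le Cn^{-1/2}$. If $\psi'\to a\in[0,\infty]$, then $\xi_n\le\exp\{-(1+o(1))\Lambda_n\}$.*

*Proof.* We use three constructions.

*Compact support.* Assume (7). We use the infinite convolution of Ingham (1934). Put $W(t)=\psi(\sigma_+t)+\log(1+t^2)$ and define $t_j>0$ by $W(t_j)=j$. Then

$$\sum_{j:\,t_j\ge1}\frac1{t_j}\le\int_1^\infty\frac{W(t)}{t^2}\,dt<\infty.$$

Choose $j_0$ with $\sum_{j\ge j_0}3/t_j<\ell$, and sum independent uniform variables on $[-3/t_j,3/t_j]$, $j\ge j_0$. Each $j\ge j_0$ with $t_j\le|t|$ contributes a factor of modulus at most $1/3$ to the characteristic function of the sum. That function is therefore bounded by $e^{j_0-W(t)}$. The sum has a continuous density supported in $(-\ell,\ell)$, which is a test function of size $Cn^{-1/2}$.

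*Analyticity in a strip.* Assume $a<\infty$ and fix $s>a\sigma_+$. Take $\theta$ from Lemma A.3 with $L=\ell$, and set

$$g(z)=\cosh^2(\lambda\theta(z))\,e^{-z^2},\qquad\lambda=\frac{\log n}{2\pi}.$$

On the real line $g\ge0$, and $g(x)\le1$ for $|x|\ge\ell$. For $|y|\le s$ we have $|g(x+iy)|\le C\sqrt n\,e^{-x^2}$. Shifting the line of integration gives

$$|\mathcal Fg(t)|\le C\sqrt n\,e^{-s|t|}\le C\sqrt n\,h(t)\varphi_{\sigma_+}(t).$$

By continuity of $\theta$ at $0$, $\int_{-\ell}^\ell g\ge n^{\theta(0)/\pi+o(1)}$. Dividing $g$ by this integral gives $\xi_n\le n^{-\theta(0)/\pi+o(1)}$. Letting $s\downarrow a\sigma_+$ yields the first two cases of (8).

*Bounded spectrum.* Let $T=T(n)\to\infty$ satisfy

$$\pi^2(1+T^2)\exp\{\ell T+\psi(\sigma_+T)\}\le\sqrt n. \tag{10}$$

Take $\vartheta$ from Lemma A.3 with $L=\ell$, and set

$$g(z)=\cosh^2(\lambda\vartheta(z))\Big(\frac{\sin z}z\Big)^2,\qquad2\lambda+2=T.$$

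This function is entire of exponential type at most $T$. On the real line it is nonnegative, its integral is at most $\pi e^{\ell T}$, and $g(x)\le1$ for $|x|\ge\ell$. By the Paley–Wiener theorem, $\mathcal Fg$ vanishes outside $[-T,T]$. Thus (10) gives $|\mathcal Fg|\le\sqrt n\,h\varphi_{\sigma_+}$. Normalizing as before, we obtain

$$\xi_n\le\exp\{-(1+o(1))\ell T\}.$$

By Lemma A.2(i), $T=c\sqrt{\log n}$ satisfies (10) for small $c$. This proves the first assertion. If $a=\infty$, then $T=(1-\delta)T_n$ satisfies (10) for each $\delta\in(0,1)$, because $\{\psi(\sigma_+T_n)-\psi(\sigma_+T)\}/T_n\to\infty$. Letting $\delta\downarrow0$ yields the last case of (8). □

### 3.4. Lower bounds

We now remove the mass that a change of scale puts into the gap, and compensate for it outside the gap.

Fix $L\in(\ell,R)$ and $\sigma_*\in(\sigma_-,\sigma_+)$, and let $E=\{x\in\mathbb R:|x|\ge L\}$. Constants may depend on these choices. Let $Q^\circ$ have characteristic function $\varphi^\circ=e^{-\psi^\circ}$, where

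$$\psi^\circ(t)=b\sigma_*^2t^2+2\int_0^1(1-\cos\sigma_*tx)\frac{k(x)}x\,dx.$$

This law has finite variance and is a factor of $Q_\sigma$ for all $\sigma\ge\sigma_*$. Moreover, $\psi^\circ(t)\ge\psi(\sigma_*t)-C$ and $|(\psi^\circ)'(t)|\le C|t|$.

Let $H=L^2((1+x^2)dx)$. By Plancherel's theorem, $2\pi\|v\|_H^2=\|\mathcal Fv\|_2^2+\|(\mathcal Fv)'\|_2^2$. As $\varphi^\circ$ and its derivative are bounded, convolution with $Q^\circ$ is a bounded operator on $H$. We also have

$$\|v*Q^\circ\|_H^2\le C\int\big(|\mathcal Fv|^2+|(\mathcal Fv)'|^2\big)(1+t^2)e^{-2\psi(\sigma_*t)}\,dt. \tag{11}$$

Fix a Lipschitz probability density $p$ that vanishes on a neighbourhood of $[-\ell,\ell]$, with $p\ge ch$ on $E$ and $\int_{-R}^Rp\ge3/4$. For $0<\Delta\le\sigma_+-\sigma_*$ put

$$p_\Delta=p*K_{\sigma_+-\Delta,\sigma_+},\qquad u_\Delta=p_\Delta1_{(-\ell,\ell)}.$$

By Lemma A.2(iii), the supremum and the Lipschitz constant of $u_\Delta$ on $(-\ell,\ell)$ are at most $C\Delta$. By Lemma A.2(ii) and symmetry, $K_{\sigma_+-\Delta,\sigma_+}$ gives mass at least $1/4$ to each of $[0,M]$ and $[-M,0]$. Hence $p_\Delta\ge ch$ on $E$, uniformly in $\Delta$.

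**Lemma 3.6.** *There is $c_0>0$ with the following property. Suppose that $0<\Delta\le c_0$ and that a real Borel function $d$, vanishing outside $E$, satisfies*

$$|d|\le c_0h,\qquad\|(u_\Delta-d)*Q^\circ\|_H\le c_0n^{-1/2}.$$

*Then $r_n\ge\Delta/4$.*

*Proof.* For small $c_0$, the function $\tilde p=p_\Delta-u_\Delta+d$ is nonnegative and vanishes on $(-\ell,\ell)$. Also $\|\tilde p-p\|_1\to0$ as $c_0\to0$. Writing $\bar p=\tilde p/\int\tilde p$, we see that $(p,\sigma_+)$ and $(\bar p,\sigma_+-\Delta)$ both belong to $\Theta$ when $c_0$ is small.

The corresponding laws of $Y$ arise from $q=p_\Delta*Q^\circ$ and $\bar p*Q^\circ$ by convolution with one and the same law. This operation does not increase the Hellinger distance.

By Lemma 2.2, $Q^\circ$ charges $[L,L+1]$ and $[-L-1,-L]$. Since $p_\Delta\ge ch$ on $E$, it follows that $q\ge ch$ on all of $\mathbb R$. With $\tilde q=\tilde p*Q^\circ$,

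$$\|\sqrt{\tilde q}-\sqrt q\|_2^2\le\int\frac{(\tilde q-q)^2}q\le\frac{Cc_0^2}n.$$

Normalizing $\tilde q$ at most doubles $\|\sqrt{\tilde q}-\sqrt q\|_2$. The squared Hellinger distance is subadditive over products, so for small $c_0$ the two laws of the sample are at total variation distance at most $1/2$. The sum of the two risks of any estimator is then at least $\Delta/2$. □

*Proof of the lower bounds in Theorem 3.2.* Taking $d=0$ and $\Delta=cn^{-1/2}$ gives $r_n\ge cn^{-1/2}$.

Suppose that (7) fails. Let $\mathcal D$ be the space of real, bounded, compactly supported Borel functions vanishing outside $E$. We claim that, for every real $u\in L^2(-\ell,\ell)$, the function $u*Q^\circ$ lies in the $H$-closure of $\mathcal D*Q^\circ$.

Let $\Gamma$ be a bounded linear functional on $H$ that vanishes on $\mathcal D*Q^\circ$. There is $f\in L^2(h(x)dx)$ with $\Gamma(v*Q^\circ)=\int fv$ for all $v\in H$. This $f$ vanishes a.e. on $E$. Hence $f\in L^2(-L,L)$, and $\mathcal Ff$ and its derivative are bounded.

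Let $\chi\ge0$ be smooth, equal to $1$ on $[0,1]$ and supported in $[-1,2]$. For $j\ge1$, define $v\in H$ by $\mathcal Fv=\chi(\cdot-j)\mathcal Ff$. Parseval's identity and (11) give

$$\int_j^{j+1}|\mathcal Ff|^2\le2\pi\,|\Gamma(\bar v*Q^\circ)|\le Cj\,e^{-\psi(\sigma_*(j-1))}.$$

By Jensen's inequality,

$$\int_j^{j+1}\big|\log|\mathcal Ff|^2\big|\ge\psi(\sigma_*(j-1))-\log(Cj).$$

Since $\psi$ is increasing and (7) fails, $\int|\log|\mathcal Ff(t)||\,(1+t^2)^{-1}dt=\infty$. This integral is finite for every nonzero $L^2$ function that vanishes on a half-line (Paley and Wiener (1934), Theorem XII). Thus $f=0$ and $\Gamma(u*Q^\circ)=0$. The Hahn–Banach theorem proves the claim.

The functions $u_\Delta/\Delta$ form a totally bounded subset of $L^2(-\ell,\ell)$. Given $\delta>0$, apply the claim to a sufficiently fine finite net of this set. We obtain $C_\delta$ such that, for every $\Delta$, some $d\in\mathcal D$ satisfies

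$$|d|\le C_\delta\Delta h,\qquad\|(u_\Delta-d)*Q^\circ\|_H\le\delta\Delta.$$

For large $n$, Lemma 3.6 applies with $\Delta=c_0/(\delta\sqrt n)$. Hence $\liminf\sqrt n\,r_n\ge c_0/(4\delta)$ for every $\delta>0$. □

*Proof of the lower bound in Theorem 3.3.* The case $a=0$ follows from $r_n\ge cn^{-1/2}$. For $a>0$ we construct $d$ by inserting a damping factor in Cauchy's formula, a device of Carleman (1926). With $\theta,\vartheta$ from Lemma A.3 and $\lambda>0$, put

$$\Phi(z)=e^{-\lambda\theta(z)}e^{-z^2}\quad(a<\infty),\qquad\Phi(z)=e^{-\lambda\vartheta(z)}\Big(\frac{\sin(z/\ell)}{z/\ell}\Big)^2\quad(a=\infty).$$

In both cases $\Phi>0$ on $[-\ell,\ell]$. Define the real function

$$d(y)=1_E(y)\,\frac{\Phi(y+i0)-\Phi(y-i0)}{2\pi i}\int_{-\ell}^{\ell}\frac{u_\Delta(x)}{\Phi(x)(y-x)}\,dx,$$

and let $D=u_\Delta-d$. Apply Cauchy's formula to $e^{itz}\Phi(z)$ at $x\in(-\ell,\ell)$, in the strip $|\operatorname{Im}z|<s$ slit along $E$. The vertical sides contribute nothing in the limit, since $\Phi$ decays there. Integrating against $u_\Delta(x)/\Phi(x)$ gives

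$$\mathcal FD(t)=\frac1{2\pi i}\int_{-\ell}^{\ell}\frac{u_\Delta(x)}{\Phi(x)}\Big(\int_{\mathbb R-is}-\int_{\mathbb R+is}\Big)\frac{e^{itz}\Phi(z)}{z-x}\,dz\,dx. \tag{12}$$

*Case $0<a<\infty$.* Take $0<s<a\sigma_*$ and $\lambda=(\log n)/\pi$. Then $|e^{-\lambda\theta}|$ equals $1$ on $E$, equals $n^{-1/2}$ on $\mathbb R\pm is$, and is at least $n^{-\theta(0)/\pi}$ on $[-\ell,\ell]$. Hence the definition of $d$ and (12) give

$$|d|\le C\Delta n^{\theta(0)/\pi}h,\qquad|\mathcal FD(t)|+|(\mathcal FD)'(t)|\le C\Delta n^{\theta(0)/\pi-1/2}e^{s|t|}.$$

As $s<a\sigma_*$, (11) yields $\|D*Q^\circ\|_H\le C\Delta n^{\theta(0)/\pi-1/2}$. By Lemma 3.6,

$$r_n\ge cn^{-\theta(0)/\pi},\qquad\theta(0)=\arctan\sinh\frac{\pi L}{2s}.$$

Now let $L\downarrow\ell$, $\sigma_*\uparrow\sigma_+$ and $s\uparrow a\sigma_+$.

*Case $a=\infty$.* Fix $\delta>0$, and put $T=(1+\delta)\sigma_+T_n/\sigma_*$ and $\lambda=T+2/\ell$. For $|t|\le T$, the inequality $\operatorname{Re}\vartheta(z)\ge|\operatorname{Im}z|$ gives $|e^{itz}\Phi(z)|\le\ell^2/|z|^2$. Letting $s\to\infty$ in (12) shows that $\mathcal FD=0$ on $[-T,T]$.

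The definition of $d$ gives $|d(y)|\le C\Delta e^{\lambda L}(1+|y|)^{-3}$. Therefore $|\mathcal FD|+|(\mathcal FD)'|\le C\Delta e^{\lambda L}$ everywhere. For large $n$ we have $\psi'\ge1$ beyond $\sigma_+T_n$, and so

$$\psi(\sigma_*t)\ge\tfrac12\log n+\frac{\delta\sigma_*}{1+\delta}|t|\qquad\text{for }|t|\ge T.$$

By (11), $\|D*Q^\circ\|_H\le C\Delta e^{\lambda L}n^{-1/2}$. Lemma 3.6 gives $r_n\ge ce^{-\lambda L}$. Letting $L\downarrow\ell$, $\sigma_*\uparrow\sigma_+$ and $\delta\downarrow0$, we get $\limsup T_n^{-1}\log(1/r_n)\le\ell$. In view of (8), this completes the proof. □

### 3.5. Adaptation and density estimation

Neither $R$ nor $\eta$ has to be known. Following the idea of Donoho (1988), used for normal errors by Kim and Sen (2026), take the largest scale compatible with the data:

$$\widetilde\sigma_n=\sup\Big\{\sigma'\in[\sigma_-,\sigma_+]:\ \inf_{P'}\rho(P'*Q_{\sigma'},P_n^Y)<n^{-1/2}\log n\Big\}.$$

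Here $\sup\emptyset=\sigma_-$, and the infimum is a convex problem over all laws $P'$.

**Corollary 3.7.** *Under the assumptions of Theorem 3.3, $\mathcal R_n(\widetilde\sigma_n)=\exp\{-(1+o(1))\Lambda_n\}$ for every $R$ and $\eta$ with $0<\eta<2R$.*

*Proof.* Let $\Omega_n=\{\rho_n<n^{-1/2}\log n\}$. Changing one observation changes $\rho_n$ by at most $2/n$. The bounded differences inequality and (6) give

$$\mathbf P(\Omega_n^c)\le\exp\{-(\log n-1)^2/2\}\le1/n.$$

On $\Omega_n$ we have $\widetilde\sigma_n\ge\sigma$. Moreover, each $\sigma'>\sigma$ in the defining set comes with a law $P'$ such that $\rho(P^Y,P'*Q_{\sigma'})\le2n^{-1/2}\log n$.

We check the mass condition of Lemma 3.4 for $P'$. Let $g(x)=e^{-|x|}=\mathcal Fh(x)$. The integrals of $g$ under two laws differ by at most their $\rho$-distance. Uniformly on $\Theta$, $\int g\,dP^Y\ge3c'$ for some $c'>0$. Hence $\int(g*Q_{\sigma'})\,dP'\ge2c'$ for large $n$. Now $g*Q_{\sigma'}$ is at most $1$, and it is at most $c'$ outside some $[-R',R']$, uniformly in $\sigma'\le\sigma_+$. Thus $P'([-R',R'])\ge c'$.

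Lemma 3.4 now gives $\mathcal R_n(\widetilde\sigma_n)\le C(\xi_n\log n+1/n)$. By (8) and Lemma A.2(i), $c\sqrt{\log n}\le\Lambda_n\le\frac12\log n$. The result follows from Lemma 3.5 and Theorem 3.3. □

Finally, suppose that $X$ has a density $f^X$ with $\int|\mathcal Ff^X|^2(1+t^2)^\mu dt\le C_0$, for given $\mu,C_0>0$. Define $S_n$ by $S_n^{\mu+1/2}e^{\psi(\sigma_+S_n)}=\sqrt n$, and let

$$\widehat f_{n,\sigma}(x)=\frac1{2\pi}\int_{-S_n}^{S_n}e^{-itx}\,\frac{\varphi^{P_n^Y}(t)}{\varphi_\sigma(t)}\,dt.$$

This is the usual spectral cut-off estimator for known $\sigma$. Its rate $S_n^{-\mu}$ has order $n^{-\mu/(2\mu+5)}$ for Laplace errors and $(\log n)^{-\mu/\alpha}$ for stable errors.

**Corollary 3.8.** *Under the assumptions of Theorem 3.3, uniformly over the points of $\Theta$ with such a density,*

$$\mathbf E\|\widehat f_{n,\widehat\sigma_n}-\widehat f_{n,\sigma}\|_2=o(S_n^{-\mu}),\qquad\mathbf E\|\widehat f_{n,\widehat\sigma_n}-f^X\|_2=O(S_n^{-\mu}).$$

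*Proof.* By Plancherel's theorem,

$$\mathbf E\|\widehat f_{n,\sigma}-f^X\|_2^2\le CS_n^{-2\mu}+n^{-1}S_ne^{2\psi(\sigma_+S_n)}\le CS_n^{-2\mu}.$$

In particular $\mathbf E\|\widehat f_{n,\sigma}\|_2\le C$, and it suffices to prove the first assertion.

For $|t|\le S_n$ we have $\psi(\sigma_+t)\le\frac12\log n$. On $\Omega_n$, (9) and inequality (13) below therefore give $|\psi(\widehat\sigma_nt)-\psi(\sigma t)|\le C\xi_n\log^2n$, which tends to $0$. Hence, on $\Omega_n$,

$$\|\widehat f_{n,\widehat\sigma_n}-\widehat f_{n,\sigma}\|_2\le C\xi_n(\log n)^2\|\widehat f_{n,\sigma}\|_2.$$

Both estimators always have norm at most $\sqrt n\,S_n^{-\mu}$, so $\Omega_n^c$ contributes $o(S_n^{-\mu})$ to the expectation.

It remains to check that $\xi_n\log^2n=o(S_n^{-\mu})$. If $a=0$, then $\xi_n\le n^{-1/2+o(1)}$ and $S_n\le n^{1/(2\mu+1)}$. If $a>0$, then $\xi_n\le e^{-c\sqrt{\log n}}$ and $S_n\le C\log n$. □

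## 4. Conclusion

For symmetric ordinary smooth errors, self-decomposability is exactly what a gap needs in order to identify the noise level. Under (J), the gap also determines that level faster than any logarithmic rate, because an excess $\Delta$ of scale reaches the gap by a single jump, with probability of order $\Delta$. Under the assumptions of Theorem 3.3, the unknown scale then has no first-order effect on the Sobolev risk bound for spectral cut-off deconvolution. This contrasts with the loss found by Butucea and Matias (2005) under conditions on the characteristic function.

Our rate results do not cover purely normal or asymmetric errors. When (7) fails, Theorem 3.3 gives $\log r_n$ to first order, and the lower-order factors of $r_n$ remain open.

## A. Technical lemmas

**Lemma A.1.** *Let $\kappa\in L^1(\mathbb R)$ be real with $\int\kappa>0$. There is a positive, bounded, continuous, integrable function $w$ such that $\kappa*w\ge0$, $|\kappa|*w\le Cw$, and, for Borel sets $J$,*

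$$\sup_x\frac{|\kappa|*(w1_J)(x)}{w(x)}\to0\qquad\text{as }|J|\to0.$$

*Proof.* Choose a positive nondecreasing function $V$ on $[0,\infty)$, tending to infinity, such that $\tau(x)=V(|x|)|\kappa(x)|$ has integral $1/2$. For $\zeta>0$ put

$$w=\sum_{j\ge0}\tau^{*j}*e^{-\zeta|\cdot|},$$

where $\tau^{*0}$ is the Dirac mass at $0$. The series converges uniformly and in $L^1$. We have $\tau*w\le w$ and $w(x+y)\le e^{\zeta|y|}w(x)$. Consequently, for all $N\ge0$,

$$\int_{|y|>N}|\kappa(y)|\,w(x-y)\,dy\le\frac{w(x)}{V(N)}.$$

The case $N=0$ gives $|\kappa|*w\le Cw$. Splitting the convolutions at $|y|=N$ gives

$$\frac{\kappa*w}w\ge\int_{-N}^N\kappa-\frac1{V(N)}-(e^{\zeta N}-1)\|\kappa\|_1,\qquad\frac{|\kappa|*(w1_J)}w\le\frac1{V(N)}+e^{\zeta N}\sup_x\int_{x-J}|\kappa|.$$

The first bound is positive if we take $N$ large and then $\zeta$ small. Fix this $\zeta$. In the second bound, let $|J|\to0$ and then $N\to\infty$. □

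**Lemma A.2.** *Assume (J). Let $\sigma_-\le\sigma<\sigma'\le\sigma_+$, $\Delta=\sigma'-\sigma$ and $K=K_{\sigma,\sigma'}$. The following hold with constants independent of $\sigma$ and $\sigma'$.*

*(i) On $(0,\infty)$, $\psi$ is continuously differentiable and unbounded, with $0<t\psi'(t)\le2\psi(t)$. In particular, $\psi(t)\le\psi(1)t^2$ for $t\ge1$, and*

$$0\le\psi(\sigma't)-\psi(\sigma t)\le2\Delta\,\psi(\sigma_+t)/\sigma_-. \tag{13}$$

*(ii) There is $M$ with $K([-M,M])\ge1/2$. For each $B>0$ there is $c>0$ with $K(A)\ge c\Delta|A|$ for all Borel sets $A\subset[-B,B]$.*

*(iii) For each $\delta>0$ there is $C$ with $K(\{|x|\ge\delta\})\le C\Delta$.*

*Proof.* (i) Taking $k$ right-continuous, write $k(x)=\Pi((x,\infty))$. By (J), the measure $\Pi$ has a nonzero absolutely continuous part. Fubini's theorem gives

$$\psi(t)=bt^2+2\int G(tu)\,\Pi(du),\qquad G(v)=\int_0^v\frac{1-\cos y}y\,dy.$$

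We have $1-\cos v\le2G(v)$. On $[0,\pi]$ this follows by differentiation from $v/2\le\tan(v/2)$, and beyond $\pi$ it follows from the monotonicity of $G$. We may therefore differentiate under the integral sign, and

$$0<t\psi'(t)=2bt^2+2\int(1-\cos tu)\,\Pi(du)\le2\psi(t).$$

As $G$ is unbounded, so is $\psi$. The remaining assertions follow by integration.

(ii) Choose $M$ with $Q_{\sigma_+}([-M,M])\ge3/4$. If $U$ and $U'$ are independent and $U'$ is symmetric, then $\mathbf P(|U|>M)\le2\mathbf P(|U+U'|>M)$. Hence every factor of $Q_{\sigma_+}$ with a symmetric cofactor gives mass at least $1/2$ to $[-M,M]$. This applies to $K$.

By (J), the Lévy density of $K$ is at least $c_1\Delta$ on $I=[-B-M,B+M]$, for some $c_1>0$. Thus $K=K^0*K^1$, where $K^1$ is compound Poisson with intensity $c_1\Delta1_I$. By the previous paragraph, $K^0([-M,M])\ge1/2$. Keeping only the term of $K^1$ with one jump gives

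$$K(A)\ge\tfrac12\,c_1\Delta\,e^{-c_1\Delta|I|}\,|A|.$$

(iii) The truncation inequality gives $K(\{|x|\ge\delta\})\le\frac\delta2\int_{-2/\delta}^{2/\delta}(1-\varphi^K(t))\,dt$. Now use $1-\varphi^K(t)\le\psi(\sigma't)-\psi(\sigma t)$ and (13). □

**Lemma A.3.** *Let $L,s>0$ and $E=\{x\in\mathbb R:|x|\ge L\}$. With principal branches, define for $z\notin E$*

$$\theta(z)=\arccos\frac{\cosh(\pi z/2s)}{\cosh(\pi L/2s)}\quad(|\operatorname{Im}z|\le s),\qquad\vartheta(z)=\sqrt{L^2-z^2}.$$

*Both functions are holomorphic, have nonnegative real part, and are positive on $(-L,L)$ with maximum at $0$. They extend continuously to each side of $E$, with purely imaginary and mutually conjugate values. Moreover:*

*(i) $\theta(0)=\arctan\sinh(\pi L/2s)$, and $\operatorname{Re}\theta\le\pi/2$ with equality for $|\operatorname{Im}z|=s$.*

*(ii) $\vartheta(0)=L$ and $|\operatorname{Im}z|\le\operatorname{Re}\vartheta(z)\le L+|z|$.*

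*(iii) For $\lambda>0$, $\cosh(\lambda\theta)$ and $\cosh(\lambda\vartheta)$ extend holomorphically across $E$, where their values lie in $[-1,1]$.*

*Proof.* Use $\cosh(u+iv)=\cosh u\cos v+i\sinh u\sin v$. The argument of the arccosine has nonnegative real part in the strip and is purely imaginary on its boundary. It belongs to $[1,\infty)$ exactly when $z\in E$. Likewise, $L^2-z^2\in(-\infty,0]$ exactly when $z\in E$. The general assertions and (i) follow from the mapping properties of the principal branches.

For (ii), the upper bound is clear, and

$$2(\operatorname{Re}\vartheta)^2=|z^2-L^2|+L^2-\operatorname{Re}z^2\ge|z|^2-\operatorname{Re}z^2=2(\operatorname{Im}z)^2.$$

For (iii), the boundary values on the two sides of $E$ agree, because $\cosh$ is even, and they are cosines of real numbers. Morera's theorem gives the extension. □

The function $(2/\pi)\operatorname{Re}\theta$ is the harmonic measure of the two boundary lines in the slit strip. The polynomial exponent in (8) is thus half the exponent of the classical two-constants theorem at the centre of the gap.

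## References

Bondesson, L., 1992. Generalized Gamma Convolutions and Related Classes of Distributions and Densities. Lecture Notes in Statistics 76, Springer.

Butucea, C., Matias, C., 2005. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. Bernoulli 11, 309–340.

Butucea, C., Matias, C., Pouet, C., 2008. Adaptivity in convolution models with partially known noise distribution. Electron. J. Stat. 2, 897–915.

Carleman, T., 1926. Les fonctions quasi analytiques. Gauthier-Villars.

Carroll, R., Hall, P., 1988. Optimal rates of convergence for deconvolving a density. J. Amer. Statist. Assoc. 83, 1184–1186.

Delaigle, A., Hall, P., 2016. Methodology for non-parametric deconvolution when the error distribution is unknown. J. R. Stat. Soc. Ser. B 78, 231–252.

Donoho, D. L., 1988. One-sided inference about functionals of a density. Ann. Statist. 16, 1390–1420.

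Fan, J., 1991. On the optimal rates of convergence for nonparametric deconvolution problems. Ann. Statist. 19, 1257–1272.

Florens, J.-P., Simar, L., Van Keilegom, I., 2020. Estimation of the boundary of a variable observed with symmetric error. J. Amer. Statist. Assoc. 115, 425–441.

Gassiat, E., Le Corff, S., Lehéricy, L., 2022. Deconvolution with unknown noise distribution is possible for multivariate signals. Ann. Statist. 50, 303–323.

Grosswald, E., 1976. The Student t-distribution of any degree of freedom is infinitely divisible. Z. Wahrsch. Verw. Gebiete 36, 103–109.

Ingham, A. E., 1934. A note on Fourier transforms. J. London Math. Soc. 9, 29–32.

Kim, T., Sen, B., 2026. Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

Kneip, A., Simar, L., Van Keilegom, I., 2015. Frontier estimation in the presence of measurement error with unknown variance. J. Econometrics 184, 379–393.

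Kotekal, S., 2024. Variance estimation in compound decision theory under boundedness. Advances in Neural Information Processing Systems 37.

Matias, C., 2002. Semiparametric deconvolution with unknown noise variance. ESAIM Probab. Stat. 6, 271–292.

Paley, R. E. A. C., Wiener, N., 1934. Fourier Transforms in the Complex Domain. American Mathematical Society.

Sato, K., 1999. Lévy Processes and Infinitely Divisible Distributions. Cambridge University Press.

Schwarz, M., Van Bellegem, S., 2010. Consistent density deconvolution under partially known error distribution. Statist. Probab. Lett. 80, 236–241. Also TSE Working Paper 09-097.
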